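# SWITCHES OF OPTIMAL POLICIES IN CONSTRAINED WEIGHTED DISCOUNTED MODELS: A THRESHOLD AT THREE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite Markov decision models with $M\ge1$ constraints and at least two distinct positive discount factors. Feinberg and Shwartz proved that a feasible problem has an optimal policy that randomizes at most $M$ times and is eventually stationary. We ask how often such a policy must change its decision rule, when the model is fixed and the constraint levels vary.

With one or two constraints and rewards in general position, a bounded number of changes suffices. Moreover, mixtures of $O(\log^M(1/\epsilon))$ policies solve the problem within $\epsilon$ for all feasible levels. With three or more constraints, both statements fail on an open set of four-state models. There, for suitable levels, every optimal policy changes its rule at a positive fraction of the first $n$ epochs, and the number of policies needed grows at least as a power of $1/\epsilon$.

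For fixed $M$ and fixed discount factors, the worst exponent among models with at most $\ell$ state-action pairs is $M/2-\Theta(1/\log\ell)$. The exponent for a ball is $M/2$.

Key words: Markov decision processes, constraints, several discount factors, switches, approximation of convex sets.

## 1. Introduction.

This paper concerns finite Markov decision processes in which one criterion is maximized under constraints on $M$ others. Each criterion is a sum of discounted rewards with different discount factors. Feinberg and Shwartz (1995) showed that a feasible problem has an optimal $(M,N)$-policy. Such a policy is nonrandomized and stationary from epoch $N$ on, and before that epoch it uses at most $M$ more actions than a nonrandomized Markov policy.

The amount of randomization is thus bounded regardless of the constraint levels. It is natural to ask the same about the amount of nonstationarity. The epoch $N$ need not stay bounded as the levels vary, but a policy that switches its decision rule only a few times is simple however late the switches occur. We ask two related questions about a fixed model.

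(i) Is there an $S$ such that, for all feasible levels, some optimal $(M,N)$-policy switches at most $S$ times?

(ii) How many policies are needed if their mixtures are to solve the problem within $\epsilon$ for all feasible levels?

For typical models, the answers depend on whether $M\le2$. If $M\le 2$ and the rewards are in general position, the answer to (i) is yes, and $O(\log^M(1/\epsilon))$ policies suffice. For every $M\ge3$ there is an open set of models in which the answer to (i) is no, and at least $\epsilon^{-\gamma}$ policies are needed for some $\gamma>0$. These models have four states and two binary decisions.

The reason is as follows. There are $M$ Lagrange multipliers. Two of them can make one decision neutral on the two leading time scales. A third can make another decision turn profitable at a remote epoch. Before that epoch the neutral decision is governed by undiscounted value iteration, which can be chaotic in a way that survives perturbation.

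With one discount factor neither question is difficult: the performance set is a polytope, and a randomized stationary policy is optimal. For that case Feinberg and Shwartz (1996) also bounded the number of actions added by nonstationarity in an $(M,N)$-policy.

With several discount factors, Feinberg and Shwartz (1994) solved the unconstrained problem, and Bahmani et al. (2026) bound the length of its nonstationary part. Constrained problems with two discount factors are treated in Feinberg and Shwartz (1999). Chatterjee, Forejt and Wojtczak (2013) give algorithms for approximating Pareto sets. Main and Randour (2025) discuss a planar performance set that is not a polytope.

The quantity in (ii) is an additive version of the size of the approximate convex Pareto sets of Diakonikolas and Yannakakis (2008). For any convex body in $\mathbb R^{M+1}$ it is $O(\epsilon^{-M/2})$, and this order is attained by a ball (Dudley 1974, Bronshtein and Ivanov 1975). We know of no earlier work that answers (i) or finds the growth in (ii) for these models.

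Several ideas below come from elsewhere. Balaji et al. (2019) showed that value iteration can simulate computations with sums, differences and maxima. Iterated tent maps were used by Telgarsky (2016) to produce many oscillations, and by Yarotsky (2017) to approximate a parabola. Chaotic optimal policies are known in growth models with continuous states (Boldrin and Montrucchio 1986, Mitra and Sorger 1999). Our threshold is similar in spirit to the theorem of Kupka (1990) that chattering persists under perturbation in continuous-time control problems of high dimension.

## 2. The model and overview of the results.

The state space $\mathbf X$ and the action sets $\mathbf A(z)$ are finite. The transition probabilities are $p(y|z,a)$, and the initial state $x$ is fixed. Throughout,
$$M\ge1,\qquad K\ge2,\qquad 1>\beta_1>\dots>\beta_K>0,\qquad b=\beta_1/\beta_2 .$$
If $K=2$, we put $\beta_3=0$ in error terms. The rewards are vectors $r_k(z,a)=(r_{0k},\dots,r_{Mk})(z,a)$, and
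$$D_k(z,\pi)=\mathbb E^\pi_z\sum_{t\ge0}\beta_k^tr_k(x_t,a_t),\qquad V(x,\pi)=\sum_{k=1}^KD_k(x,\pi).$$
Given levels $c=(c_1,\dots,c_M)$, the problem is
$$\text{maximize } V_0(x,\pi)\quad\text{subject to } V_m(x,\pi)\ge c_m,\quad m=1,\dots,M.\tag{2.1}$$

A *policy* is a randomized Markov policy $\pi=(\pi_0,\pi_1,\dots)$. It *switches* at epoch $t\ge1$ if $\pi_t\ne\pi_{t-1}$. A *rule* $\phi$ selects one action in each state. We identify a rule with the stationary policy it defines and with its set of state-action pairs.

Let $U(x)$ be the set of all vectors $V(x,\pi)$. We use three results of Feinberg and Shwartz (1995).

**(F1)** The set $U(x)$ is convex and compact, and history-dependent policies do not enlarge it (Corollaries 3.2 and 3.4, Lemma 3.5).

**(F2)** Every Pareto optimal point of $U(x)$ is attained by a policy that follows a single rule from some epoch on (Theorem 6.7).

**(F3)** A feasible finite horizon problem with $M$ constraints has an optimal policy that uses, in total, at most $M$ more actions than a nonrandomized Markov policy (Theorem 4.1). The action sets may depend on time, since the epoch can be included in the state.

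Let $\Lambda=\{\lambda\in\mathbb R^{M+1}:\lambda\ge0,\ \sum_m\lambda_m=1\}$. The *loss* of $\pi$ at a weight $\lambda$ is
$$\max_{u\in U(x)}\lambda\cdot u-\lambda\cdot V(x,\pi).$$

**Definition 2.1.** The number $\nu(\epsilon)$ is the least size of a set of policies that contains, for each $\lambda\in\Lambda$, a policy with loss at most $\epsilon$ at $\lambda$.

By the separation theorem, a finite set has this property if and only if every $u\in U(x)$ is dominated by $\epsilon\mathbf 1$ plus a convex combination of its performance vectors. Equivalently, for all feasible $c$, some mixture of its members falls short of the optimal value and of each constraint by at most $\epsilon$.

For a rule $\phi$ and a pair $e=(z,a)$, define
$$G_k^\phi(e)=r_k(z,a)+\beta_k\sum_yp(y|z,a)D_k(y,\phi)-D_k(z,\phi).$$
This vector is zero when $e\in\phi$.

**Definition 2.2.** The model is in *general position* if, for each $\phi$, any $M+1$ or fewer of the vectors $G_k^\phi(e)$, indexed by $k$ and $e\notin\phi$, are linearly independent.

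This is an open condition. Fix $p$, the discount factors and $\phi$. The map from the rewards to these vectors is linear, and it is onto, as one sees by taking rewards that vanish on $\phi$. Hence general position fails only on a closed set of rewards of measure zero.

Section 3 collects facts on unconstrained problems. Section 4 treats $M\le2$ (Theorem 4.2). Section 5 constructs a model whose value iteration is a sawtooth map. Section 6 uses it to treat $M\ge3$ (Theorem 6.2), and section 7 estimates the worst growth of $\nu(\epsilon)$. The letters $C$ and $\kappa$ denote positive constants that may depend on the model and may change from line to line.

## 3. Unconstrained problems.

Consider scalar rewards $R_t(z,a)$ with $\sum_t\max|R_t|<\infty$. Let $W_t(z)$ be the optimal total reward from state $z$ at epoch $t$. The *gap* of a pair is
$$\Delta_t(z,a)=W_t(z)-R_t(z,a)-\sum_yp(y|z,a)W_{t+1}(y)\ge0 .$$
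A pair is *optimal at $t$* if its gap is zero, and a rule is optimal at $t$ if all its pairs are. The loss of $\pi$ equals
$$\sum_t\mathbb E_x^\pi\Delta_t(x_t,a_t).\tag{3.1}$$
Deleting pairs at epochs where they are not optimal changes neither the values nor the other gaps.

The problem *with weight $\lambda$* has $R_t=\sum_k\beta_k^t\lambda\cdot r_k$. If $R_t=\beta_k^t\lambda\cdot r_k$ has just one term, there is an optimal stationary policy $\phi$, and $\Delta_t(e)=-\beta_k^t\lambda\cdot G_k^\phi(e)$.

**Lemma 3.1.** *Replacing $r_k$ by $G_k^\phi$ subtracts $D_k(z,\phi)$ from $D_k(z,\pi)$ for all $z$ and $\pi$. It changes no gaps and no losses.*

**Proof.** The added terms telescope. ■

**Lemma 3.2.** *If two reward sequences differ by at most $\delta_n$ at each epoch $n$, then their gaps at epoch $t$ differ by at most $2\sum_{n\ge t}\delta_n$.*

**Proof.** The reward of any policy from epoch $t$ on changes by at most $\sum_{n\ge t}\delta_n$. ■

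**Lemma 3.3.** *Suppose the set of all pairs is $\phi\cup\{e\}$ with $e\notin\phi$, and let $\phi'$ be the rule containing $e$. There are $H>1$ and $t_1\ge1$ with the following property.*

*Let $\mu\in\mathbb R^K\setminus\{0\}$ and $N\le\infty$. Suppose the rewards vanish on $\phi$, and*
$$R_n(e)=\sum_k\mu_k\beta_k^n\quad(n<N),\qquad |R_n(e)|\le\sum_k|\mu_k|\beta_k^n\quad(n\ge N).$$
*If $t\le N-t_1$ and some $k$ satisfies*
$$|\mu_k|\beta_k^t\ge H|\mu_l|\beta_l^t\quad\text{for all }l\ne k,\tag{3.2}$$
*then the only optimal rule at $t$ is $\phi'$ if $\mu_k>0$, and $\phi$ if $\mu_k<0$.*

*For each $k$, the epochs satisfying (3.2) form an interval. The number of epochs at which no $k$ satisfies (3.2) is bounded independently of $\mu$.*

**Proof.** For the reward $R_n(e)=-\beta_k^n$, the policy $\phi$ is optimal and $\phi'$ is not. For $R_n(e)=\beta_k^n$ the reverse holds. In both cases the nonoptimal pair has gap at least $\kappa\beta_k^t$. Under (3.2),
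$$\sum_{n\ge t}|R_n(e)-\mu_k\beta_k^n|\le\frac{K/H+2\beta_1^{t_1}}{1-\beta_1}\,|\mu_k|\beta_k^t .$$
So Lemma 3.2 gives the first assertion when $H$ and $t_1$ are large.

Each inequality in (3.2) defines an interval of epochs. If no $k$ satisfies (3.2), the two largest terms are nonzero and their ratio lies in $[1/H,H]$. The ratio of two given nonzero terms is geometric in $t$, so this happens at boundedly many epochs. ■

## 4. Models with one or two constraints.

We first show that, apart from boundedly many epochs, the optimal rule is determined by finitely many signs.

**Lemma 4.1.** *Let $M\le2$, let the model be in general position, and let $\lambda^0\in\Lambda$. There are a neighborhood $O$ of $\lambda^0$ in $\Lambda$, integers $t_0$ and $S_0$, and finitely many functions of the form*
$$f_i(\lambda,t)=\beta_k^t\,\lambda\cdot v+\beta_l^t\,\lambda\cdot v',\qquad v,v'\in\mathbb R^{M+1},$$
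*with the following properties. Certain sign vectors are called regular, and a rule is assigned to each of them.*

*(i) If $\lambda\in O$, $t\ge t_0$, and the sign vector of $(f_i(\lambda,t))_i$ is regular, then the assigned rule is the only optimal rule at $t$ for the weight $\lambda$.*

*(ii) For each $\lambda\in O$, the sign vector is regular at all but $S_0$ epochs. The only possible exception is $\lambda=\lambda^0$. If it occurs, all pairs optimal for $\lambda^0$ at epochs $t\ge t_0$ belong to a fixed set $\phi\cup\{e\}$.*

**Proof.** Let $B$ be the set of optimal pairs for the reward $\beta_1^t\lambda^0\cdot r_1$. Then
$$\lambda^0\cdot G_1^\phi(e)=0\qquad\text{for all }\phi\subseteq B,\ e\in B.\tag{4.1}$$
The reward with weight $\lambda$ differs from $\beta_1^t\lambda^0\cdot r_1$ by at most $C\beta_1^t(|\lambda-\lambda^0|+b^{-t})$. By Lemma 3.2, if $O$ is small and $t_0$ is large, only pairs in $B$ are optimal at epochs $t\ge t_0$. We delete the other pairs at these epochs.

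*Case 1: $\lambda^0\cdot G_2^\phi(e)\ne0$ for all $\phi\subseteq B$ and $e\in B\setminus\phi$.*

Let $B'\subseteq B$ contain a rule. On $B'$, the problem with reward $\beta_2^t\lambda^0\cdot r_2$ has a unique optimal rule $\phi_{B'}$. All other pairs of $B'$ have gaps at least $\kappa\beta_2^t$, where $\kappa$ does not depend on $B'$.

Given $\lambda$, let $\psi\subseteq B$ be the first rule, in a fixed order, such that
$$g(e):=\lambda\cdot G_1^\psi(e)\le0\qquad\text{for all } e\in B.$$
Such a rule exists, because any rule optimal on $B$ for $\beta_1^t\lambda\cdot r_1$ qualifies. By Lemma 3.1 we may replace $\lambda\cdot r_1$ by $g$.

Call $e\in B$ *small* at $t$ if $\beta_1^t|g(e)|\le\beta_2^t/H$, and *large* if $\beta_1^t|g(e)|\ge H\beta_2^t$. The constant $H$ is chosen below. Call an epoch regular if every pair is small or large. Each pair is neither at only boundedly many epochs, uniformly in $\lambda$.

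Let $t\ge t_0$ be regular, and let $B'\supseteq\psi$ be the set of pairs that are small at $t$. Since $g\le0$ and $g=0$ on $\psi$, we have $|W_n|\le C\beta_2^n$ for $n\ge t_0$, with $C$ independent of $H$ and $\lambda$. A pair that is large at $t$ has reward at most $(C-H)\beta_2^n$ at each $n\ge t$. For large $H$ it is not optimal at any of these epochs, and we delete it.

On $B'$, the reward at $n\ge t$ differs from $\beta_2^n\lambda^0\cdot r_2$ by at most
$$\beta_2^t\beta_1^{n-t}/H+C\beta_2^n|\lambda-\lambda^0|+C\beta_3^n .$$
If $H$ and $t_0$ are large and $O$ is small, the sum of these errors over $n\ge t$ is less than $\kappa\beta_2^t/2$. By Lemma 3.2, $\phi_{B'}$ is the only optimal rule at $t$.

The rule $\psi$, the regularity of $t$, and the set $B'$ are determined by the signs of
$$\beta_1^t\lambda\cdot G_1^\phi(e)\qquad\text{and}\qquad \beta_1^t\lambda\cdot G_1^\phi(e)+H^{\pm1}\beta_2^t\lambda\cdot\mathbf 1,$$
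where $\phi\subseteq B$ and $e\in B$. This proves (i) and (ii), with no exception.

*Case 2: $\lambda^0\cdot G_2^\phi(e)=0$ for some $\phi\subseteq B$ and $e\in B\setminus\phi$.*

By (4.1), $\lambda^0$ is orthogonal to $G_2^\phi(e)$ and to every $G_1^\phi(e')$ with $e'\in B\setminus\phi$. General position allows at most $M\le2$ such vectors. Hence $M=2$ and $B=\phi\cup\{e\}$.

By Lemma 3.1, we may take the reward to be zero on $\phi$ and $\sum_k\mu_k\beta_k^t$ on $e$, where $\mu_k=\lambda\cdot G_k^\phi(e)$. The vectors $G_1^\phi(e)$ and $G_2^\phi(e)$ are independent in $\mathbb R^3$, so $\mu\ne0$ whenever $\lambda\ne\lambda^0$. Apply Lemma 3.3 with $N=\infty$. The required signs are those of $\mu_k\beta_k^t$ and $\mu_k\beta_k^t\pm H\mu_l\beta_l^t$. ■

**Theorem 4.2.** *Let $M\le2$ and let the model be in general position.*

*(i) There is an $S<\infty$ such that, for every $c$ for which (2.1) is feasible, some optimal $(M,N)$-policy has at most $S$ switches.*

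*(ii) $\nu(\epsilon)=O(\log^M(1/\epsilon))$ as $\epsilon\to0$.*

**Proof.** Cover $\Lambda$ by finitely many of the neighborhoods in Lemma 4.1. Only finitely many weights are then exceptional.

(ii) Choose $n=O(\log(1/\epsilon))$ so that policies that agree before epoch $n$ have criteria differing by at most $\epsilon$. Fix one of the neighborhoods. The equations $f_i(\lambda,t)=0$, $t<n$, define $O(n)$ hyperplanes. They produce $O(n^M)$ joint sign vectors on the $M$-dimensional simplex $\Lambda$.

For a nonexceptional weight, the joint sign vector determines the optimal rule at all but $t_0+S_0$ of the first $n$ epochs. So $O(n^M)$ sequences of $n$ rules include the beginning of an optimal policy for every such weight. Extend these sequences arbitrarily, and add one optimal policy for each exceptional weight.

(i) Divide the time axis into at most $S$ intervals. Suppose that on each interval a single rule is prescribed, except on some one-epoch intervals where all actions are allowed. We call the resulting set of policies an *$S$-simple funnel*; it is a funnel in the sense of Feinberg and Shwartz (1995). All its members have fewer than $S$ switches.

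Within such a funnel, (2.1) is a finite horizon problem. By (F3), a funnel of this kind that contains an optimal policy also contains an optimal $(M,N)$-policy. It therefore suffices to find an optimal policy in an $S$-simple funnel, with $S$ independent of $c$.

By (F1) and (F2), there is an optimal policy $\pi$ that is Pareto optimal and eventually follows a single rule. By the supporting hyperplane theorem, it has zero loss at some $\lambda\in\Lambda$. By (3.1), it uses only pairs optimal for $\lambda$, almost surely. We may redefine it at states and epochs of probability zero.

If $\lambda$ is not exceptional, $\pi$ may thus be taken to follow the assigned rule at each regular epoch $t\ge t_0$. The sign of each $f_i(\lambda,\cdot)$ changes at most twice. So $\pi$ lies in an $S$-simple funnel with $S$ bounded.

Now let $\lambda$ be exceptional. We may assume that $\pi$ uses only $\phi\cup\{e\}$ from epoch $t_0$ on. Its final rule is then one of the two rules in this set. Exchanging their names if necessary, we may assume that it is $\phi$.

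For $N\ge t_0$, let $\Pi_N$ consist of the policies that agree with $\pi$ before $t_0$, use only $\phi\cup\{e\}$ afterwards, and follow $\phi$ from $N$ on. Put
$$y_t(\sigma)=\mathbb P_x^\sigma\{(x_t,a_t)=e\},\qquad Y_k(\sigma)=\sum_{t\ge t_0}\beta_k^ty_t(\sigma).$$
By Lemma 3.1, any $\sigma\in\Pi_N$ with $Y(\sigma)=Y(\pi)$ has the same performance as $\pi$. Take the least $N$ for which such a $\sigma$ exists. If $N=t_0$, we are done.

Otherwise, let $\sigma$ minimize $y_{N-1}$ over $\Pi_N$ subject to $Y=Y(\pi)$. This is a linear program in the state-action probabilities, and its value is positive by the minimality of $N$. By duality, $\sigma$ maximizes $\mu\cdot Y-y_{N-1}$ over all of $\Pi_N$ for some $\mu\in\mathbb R^K$. Here $\mu\ne0$, since otherwise the maximum would be zero.

At epochs $t_0\le t<N-1$, this unconstrained problem has the same gaps as the one on $\phi\cup\{e\}$ with zero reward on $\phi$ and
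$$R_t(e)=\sum_k\mu_k\beta_k^t\ \ (t<N-1),\qquad R_{N-1}(e)=\Big(\sum_k\mu_k\beta_k^{N-1}-1\Big)^+,\qquad R_t(e)=0\ \ (t\ge N).$$
Apply Lemma 3.3 with $N-1$ in place of $N$. After a change at states and epochs of probability zero, $\sigma$ lies in an $S$-simple funnel with $S$ independent of $\mu$ and $N$. ■

**Example 4.3.** The order $\log^M(1/\epsilon)$ cannot be lowered. Take one state and actions $0,\dots,M$. Let $r_{01}(a)=r_{02}(a)=-a$ and $r_{m1}(a)=\mathbf 1\{a\ge m\}$ for $m\ge1$, and let the other rewards be zero. Perturb the rewards slightly into general position.

Given integers $1\le n_1\le\dots\le n_M\le n$, put $s_m=b^{1/2-n_m}$. There is a vector $\lambda$ near $(1,1+s_1,\dots,1+s_M)$ with $\lambda\cdot(r_1(m)-r_1(m-1))=s_m$ for each $m$. For this weight, the reward of action $m$ at epoch $t$ exceeds that of action $m-1$ by
$$\beta_2^t\,(b^{t-n_m+1/2}-1+\eta),$$
where the error $\eta$ is uniformly small. So the optimal action at $t$ is the number of indices $m$ with $n_m\le t$, and the other actions have gaps at least $\kappa\beta_2^t$. Different tuples have different optimal actions at some $t\le n$. Hence $\nu(\kappa\beta_2^n)\ge\binom nM$ for a suitable $\kappa$.

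## 5. A model whose value iteration is a sawtooth map.

Let $L$ be a positive integer with $L\equiv2\pmod 4$, and put $\rho=1/(L^2+1)$. The states are $1,2,3,4$.

The actions at state 1 are the even $j\in\{0,\dots,L\}$, and the actions at state 2 are the odd ones. Action $j$ has transition vector
$$\rho\,\big(L(L-j),\ Lj,\ \omega_j,\ 1-\omega_j\big),\qquad\omega_j=j(L-j)/L^2 .$$
State 3 has two actions, *accept* and *decline*, both with transition vector $(1-\rho,0,\rho,0)$. State 4 has one action, with transition vector $(1-\rho,0,0,\rho)$. There are $L+4$ pairs.

For $v\in\mathbb R^4$, let $(Fv)_z$ be the maximum of $\sum_yp(y|z,a)v_y$ over the actions at $z$ other than *accept*. Put
$$w(v)=v_3-v_4,\qquad d(v)=L^2(v_2-v_1),\qquad\xi(v)=d(v)/w(v),$$
and $\operatorname{sp}(v)=\max_z v_z-\min_z v_z$. Define
$$T(\xi)=2\operatorname{dist}\big(L(1+\xi)/2,\ 2\mathbb Z\big)-1,\qquad -1\le\xi\le1 .$$
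The map $T$ sends each of $L$ consecutive intervals of length $2/L$ affinely onto $[-1,1]$. Since $L/2$ is odd, $T(\xi)=1-L|\xi|$ for $|\xi|\le2/L$.

**Lemma 5.1.** *If $w(v)>0$ and $|\xi(v)|\le1$, then*
$$w(Fv)=\rho w(v),\qquad\xi(Fv)=T(\xi(v)),\qquad\operatorname{sp}(Fv)\le\tfrac54w(Fv).$$

**Proof.** Let $\bar v=(1-\rho)v_1+\rho v_4$ and $y=L(1+\xi(v))/2\in[0,L]$. Then $(Fv)_4=\bar v$ and $(Fv)_3=\bar v+\rho w(v)$. Action $j$ yields
$$\bar v+\rho\big(jd(v)/L+\omega_jw(v)\big)=\bar v+\frac{\rho w(v)}{L^2}\big(y^2-(y-j)^2\big).$$
Let $\delta$ be the distance from $y$ to the nearest even $j$. The distance to the nearest odd $j$ is $1-\delta$. Therefore
$$d(Fv)=\rho w(v)\big(\delta^2-(1-\delta)^2\big)=\rho w(v)(2\delta-1).$$
Finally, all coordinates of $Fv$ lie between $\bar v-\rho w(v)/L^2$ and $\bar v+\rho w(v)$. ■

For $\theta>0$, the *$\theta$-problem* has reward $\theta\beta_1^t-\beta_2^t$ for accepting at epoch $t$, and no other rewards. Let $W(\theta)\in\mathbb R^4$ be its vector of optimal values. The values from epoch $t$ are $\beta_2^tW(b^t\theta)$. Hence
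$$W(\theta)=\beta_2FW(b\theta)+(\theta-1)^+(0,0,1,0).\tag{5.1}$$
We write $w(\theta)$, $d(\theta)$ and $\xi(\theta)$ for the corresponding functions of $W(\theta)$.

**Lemma 5.2.** *There is a compact interval $I\subset(0,1)$ with $\xi(I)=[-1,1]$, on which $w>0$ and $\operatorname{sp}W\le\frac54w$. For $\theta\in I$ and $n\ge0$,*
$$w(b^{-n}\theta)=(\rho\beta_2)^nw(\theta),\qquad\xi(b^{-n}\theta)=T^n(\xi(\theta)).\tag{5.2}$$

**Proof.** By Lemma 5.1 and continuity, the closed cone $\{|d|\le w\}$ is preserved by $F$. It is also preserved by increasing the third coordinate. So it contains the values of all finite horizon truncations, and hence $W(\theta)$. From (5.1),
$$w(\theta)=\sum_{i\ge0}(\rho\beta_2)^i(b^i\theta-1)^+>0,\qquad d(\theta)=\rho\beta_2\,w(b\theta)\,T(\xi(b\theta)).\tag{5.3}$$
In particular, for $\theta\le1$ we have $w(\theta)=\rho\beta_2w(b\theta)$ and $\xi(\theta)=T(\xi(b\theta))$.

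If $\theta\ge b$, then $b\theta-1\le(b+1)(\theta-1)$. Applying this to each term of the sum gives $w(b\theta)\le(b+1)w(\theta)$. Thus
$$|\xi(\theta)|\le\rho(\beta_1+\beta_2)<1/L\qquad(\theta\ge b).$$
By (5.3), $d(\theta)>0$ for all $\theta\ge1$. Consequently,
$$d(\theta)=\rho\beta_2\big(w(b\theta)-Ld(b\theta)\big)\qquad(\theta\ge1).$$
Since $d(\theta)=O(\theta)$ and $L\rho\beta_1<1$, iteration gives, for $\theta\ge1$,
$$w(\theta)=\frac{\theta}{1-\rho\beta_1}-\frac1{1-\rho\beta_2},\qquad d(\theta)=\frac{\tau_1\theta}{1-\rho\beta_1}-\frac{\tau_2}{1-\rho\beta_2},$$
where $\tau_k=\rho\beta_k/(1+L\rho\beta_k)$.

As $\tau_1\ne\tau_2$, the function $\xi$ is not constant on $[1,b]$. For large $n_0\ge2$, the interval $\xi([1,b])$ therefore contains one of the $L^{n_0}$ intervals that $T^{n_0}$ maps onto $[-1,1]$. Take $I=b^{-n_0}[1,b]$. The bound on the span follows from (5.1) and Lemma 5.1. ■

The next lemma turns oscillations of $\xi$ into lower bounds on losses. It holds for arbitrary transition probabilities.

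**Lemma 5.3.** *Let $\theta'<\theta<\theta''$. Suppose the difference of the optimal values at states 2 and 1 is at most $-\delta$ at $\theta'$ and $\theta''$, and at least $\delta$ at $\theta$. Then every policy started at state 1 loses at least $2\delta$ in the $\theta'$-problem or in the $\theta''$-problem.*

**Proof.** Let $h_1$ and $h_2$ be the two optimal values. They are convex functions of the parameter. Let $h\le h_1$ be the value of the policy, which is affine in the parameter. If $\theta=\alpha\theta'+(1-\alpha)\theta''$, then
$$\alpha h_1(\theta')+(1-\alpha)h_1(\theta'')\ge h_2(\theta)+\delta\ge h_1(\theta)+2\delta\ge\alpha h(\theta')+(1-\alpha)h(\theta'')+2\delta .\qquad■$$

## 6. Models with three or more constraints.

We first show that rapid growth of $\nu$ forces frequent switches.

**Lemma 6.1.** *Suppose that a model satisfies $\nu(\epsilon)\ge\epsilon^{-\gamma}$ for some $\gamma>0$ and all small $\epsilon$. Then there is an $\alpha>0$ with the following property. For every large $n$ there is a nonempty open set of levels $c$ for which (2.1) is feasible and every optimal policy switches more than $\alpha n$ times before epoch $n$.*

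**Proof.** Let $\Pi'$ be the set of policies with at most $\alpha n$ switches before epoch $n$.

Suppose that $\pi\in\Pi'$ attains an extreme point $u$ of $U(x)$. The performance is affine in each single distribution $\pi_t(\cdot|z)$. So we may replace this distribution by the first action in its support, in a fixed order, and still attain $u$. Doing so for all $(t,z)$ and passing to the limit, we obtain a nonrandomized policy in $\Pi'$ that attains $u$.

Each $\lambda\in\Lambda$ is maximized over $U(x)$ at some Pareto optimal extreme point. If all these points were attained in $\Pi'$, we would have
$$\nu(C\beta_1^n)\le\sum_{i\le\alpha n}\binom niA^{i+1},$$
where $A$ is the number of rules. The exponential growth rate of the right side tends to zero with $\alpha$. For small $\alpha$ and all large $n$, this contradicts the hypothesis.

Thus some Pareto optimal point $u$ is not attained in $\Pi'$. The set $\Pi'$ is compact under pointwise convergence, so its performance vectors avoid a neighborhood of $u$.

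Consider levels with $u_m-\eta<c_m<u_m$ for $m=1,\dots,M$. They are feasible. As $\eta\to0$, every limit point of optimal performance vectors dominates $u$, and so equals $u$. For small $\eta$, no optimal policy belongs to $\Pi'$. ■

**Theorem 6.2.** *Let $M\ge3$, and let the discount factors be given. There is a model with four states and six pairs with the following property. In every model with the same states and actions, and with sufficiently close transition probabilities, rewards and discount factors,*
$$\nu(\epsilon)\ge\epsilon^{-\gamma}$$
*for some $\gamma>0$ and all small $\epsilon$. Hence the conclusion of Lemma 6.1 holds in all these models.*

**Proof.** We may assume $M=3$, since further criteria can be given weight zero. Take the model of section 5 with $L=2$ and $x=1$. Then $\rho=1/5$ and $T(\xi)=1-2|\xi|$.

Let $e$ be action 2 at state 1, and let $f$ be *accept* at state 3. Let $\phi$ be the rule that uses neither. Put
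$$r_1(f)=(-1,1,0,0),\qquad r_2(f)=(-1,0,0,0),$$
$$r_1(e)=(-1,0,1,0),\qquad r_2(e)=(-1,0,0,1),$$
and let all other rewards be zero. Fix the interval $I$ of Lemma 5.2 for this model.

From now on, $p$, $\beta_k$, $b$ and $G_k^\phi$ refer to a nearby model. Let $\tilde F$ and $\tilde W$ denote its versions of $F$ and $W$. We shrink the neighborhood finitely many times.

*Step 1: choice of weights.* In the unperturbed model the vectors $G_k^\phi(e)$ and $G_k^\phi(f)$, $k=1,2$, are the four displayed vectors, which are independent. So in the nearby model the equations
$$\lambda\cdot G_1^\phi(e)=\lambda\cdot G_2^\phi(e)=0,\qquad\lambda\cdot G_1^\phi(f)=s,\qquad\lambda\cdot G_2^\phi(f)=-1$$
have a solution $\lambda(s)$ close to $(1,1+s,1,1)$, uniformly for $s\in[0,1]$. Its coordinates are positive and have sum at most 6.

By Lemma 3.1, the problem with weight $\lambda(s)$ has the same gaps as a problem whose rewards differ from those of the $s$-problem by at most $C\beta_3^t$ at epoch $t$.

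*Step 2: the recursion persists.* Let $\theta\le\max I$. Accepting at epoch 0 costs at least $1-\max I>0$. The continuation values $\beta_2\tilde W(b\theta)$ lie in $[0,1/(1-\beta_1)]$, and the two actions at state 3 have nearly equal transition vectors. So accepting is not optimal, and
$$\tilde W(\theta)=\beta_2\tilde F\tilde W(b\theta)\qquad(0<\theta\le\max I).\tag{6.1}$$

*Step 3: the oscillations persist.* Let
$$\mathcal C=\{v:\ w(v)>0,\ \operatorname{sp}(v)\le2w(v),\ |\xi(v)|\le1/2\}.$$
Modulo constant vectors and positive scaling, this set is compact. Both $F$ and $\tilde F$ commute with these two operations, and $\tilde F\to F$ uniformly on bounded sets as the perturbation vanishes. By Lemma 5.1, we may therefore assume that for all $v\in\mathcal C$,
$$w(\tilde F^2v)\ge\frac{w(v)}{50},\qquad\operatorname{sp}(\tilde F^2v)\le2w(\tilde F^2v),\qquad|\xi(\tilde F^2v)-T^2(\xi(v))|<\frac12 .\tag{6.2}$$

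Call a compact interval $J\subset(0,\max I]$ *good* if $\tilde W(J)\subset\mathcal C$ and $\xi(\tilde W)$ equals $1/2$ at one endpoint and $-1/2$ at the other.

As the perturbation vanishes, $\tilde W\to W$ uniformly on $I$. By Lemma 5.2, we may assume that $w(\tilde W)>0$ and $\operatorname{sp}\tilde W\le2w(\tilde W)$ on $I$, and that $\xi(\tilde W)$ takes values above $1/2$ and below $-1/2$ there. Hence $I$ contains a good interval.

Let $J$ be good. We have $T^2(\pm1/2)=1$ and $T^2(0)=-1$. By (6.1) and (6.2), $\xi(\tilde W)$ exceeds $1/2$ at both endpoints of $b^{-2}J$ and is below $-1/2$ at an interior point. The other two conditions defining $\mathcal C$ hold throughout $b^{-2}J$. So $b^{-2}J$ contains two disjoint good intervals.

By induction, $b^{-2n}I$ contains $2^n$ disjoint good intervals on which
$$w(\tilde W)\ge8\delta_n,\qquad\delta_n=\kappa(\beta_2^2/50)^n .$$
Since $v_2-v_1=\xi(v)w(v)/4$, the difference of the values at states 2 and 1 is at most $-\delta_n$ at one endpoint of each interval, and at least $\delta_n$ at the other.

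Take the negative endpoint of every second interval. This gives a set $P_n$ of $2^{n-1}$ parameters. By Lemma 5.3, for any two of them, every policy started at state 1 loses at least $2\delta_n$ at one of the two.

*Step 4: return to the weighted criterion.* Choose a positive integer $k_0$ such that $(\beta_3/\beta_2)^{k_0n}=o(\delta_n)$, and let $t=k_0n$. To each $\theta\in P_n$ assign the weight $\lambda(b^{-t}\theta)$.

By Step 1, the loss of a policy from state 1 at epoch $t$ equals $\beta_2^t$ times the loss of its continuation in the $\theta$-problem, up to an error $C\beta_3^t$. Let $n$ be large. For any two of the assigned weights, this loss is then at least $\delta_n\beta_2^t$ at one of them.

In the unperturbed model, every action leads to $\{3,4\}$ with probability $1/5$. From there, state 1 is reached with probability $4/5$. So in the nearby model $\mathbb P_x^\pi\{x_t=1\}\ge1/10$ for every $\pi$ and $t\ge2$.

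By (3.1), after the weights are normalized, no policy has loss below $\delta_n\beta_2^t/60$ at two of them. Since $\delta_n\beta_2^t$ decreases geometrically in $n$, we obtain $\nu(\exp(-Cn))\ge2^{n-1}$ for large $n$. The theorem follows because $\nu$ is monotone. ■

The models in Theorem 6.2 form an open set, so almost all of them are in general position. Thus neither part of Theorem 4.2 extends to any $M\ge3$.

## 7. The growth of $\nu(\epsilon)$ in arbitrary models.

In this section $M\ge1$ is arbitrary, and general position is not assumed.

**Theorem 7.1.** *For each positive $L\equiv2\pmod4$ there is a model with $M(L+4)+1$ pairs, in which each criterion has a single discount factor, such that for small $\epsilon$*
$$\nu(\epsilon)\ge\kappa\epsilon^{-\gamma},\qquad\gamma=\frac{M\ln L}{\ln\big((L^2+1)/\beta_2\big)} .$$

**Proof.** In the model of section 5, $T^n$ takes the values $-1$ and $1$ alternately at the points $-1+2iL^{-n}$, $i=0,\dots,L^n$. By Lemma 5.2 and the intermediate value theorem, $b^{-n}I$ contains a set $P_n$ of more than $L^n/2$ points with $\xi=-1$, such that a point with $\xi=1$ lies between any two of them. By (5.2) and Lemma 5.3, no policy started at state 1 loses less than $\kappa(\rho\beta_2)^n$ at two points of $P_n$.

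Take $M$ copies of this model. Add an initial state with one action, which leads to state 1 of each copy with probability $1/M$. Let $r_{02}=-1$ for accepting in any copy, and $r_{m1}=1$ for accepting in copy $m$. All other rewards are zero.

For the weight $(1,\theta_1/b,\dots,\theta_M/b)$, the loss of a policy is $\beta_2/M$ times the sum over $m$ of its losses in the $\theta_m$-problems. Let $(\theta_1,\dots,\theta_M)$ range over $P_n^M$. The weights have coordinate sums at most $M+1$, so $\nu(\kappa(\rho\beta_2)^n)\ge(L^n/2)^M$. The claim follows by monotonicity. ■

By Lemma 6.1, this also shows that general position cannot be omitted from either part of Theorem 4.2, even when $M=1$.

**Theorem 7.2.** *Suppose the model has at most $\ell$ pairs, $\ell\ge2$. Put $Q=\ell^{2M}$ and $q=\max_k\beta_{k+1}/\beta_k$. Then $\nu(\epsilon)=O(\epsilon^{-\gamma})$, where*
$$\gamma=\max\Big\{\frac{M-1}2,\ \frac{M\ln Q}{2\ln Q+\ln(1/q)}\Big\}<\frac M2 .$$

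**Proof.** Let $\mathcal G$ be the finite set of nonzero vectors $G_k^\phi(e)$. Fix a large $n$, and let $\delta=Cq^n$ with $C$ large.

First consider weights with $|\lambda\cdot G|\ge\delta$ for all $G\in\mathcal G$. Retain the pairs optimal for $\beta_1^t\lambda\cdot r_1$, then those among them optimal for $\beta_2^t\lambda\cdot r_2$, and so on. Choose a rule $\phi$ from the pairs that remain.

For every $e$, the first nonzero number among $\lambda\cdot G_1^\phi(e),\dots,\lambda\cdot G_K^\phi(e)$, if there is one, is negative. It is therefore at most $-\delta$, and
$$\sum_k\beta_k^t\lambda\cdot G_k^\phi(e)\le0\qquad(t\ge n).$$
By Lemma 3.1, it is optimal to follow $\phi$ from epoch $n$ on.

Fix this final rule and apply backward induction for all $\lambda\in\Lambda$ at once. Consider a polytope of weights on which one continuation from epoch $t+1$ is best in all states. On it, the values of the actions at epoch $t$ are linear in $\lambda$. Their comparisons define at most $\ell(\ell-1)/2$ hyperplanes. These cut the polytope into at most $Q$ polytopes, each with a fixed best rule. Hence $O(Q^n)$ policies include an optimal one for each weight under consideration.

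The remaining weights lie in finitely many slabs $\{\lambda\in\Lambda:|\lambda\cdot G|<\delta\}$. If $\lambda\cdot G$ is constant on $\Lambda$, the slab is empty for large $n$. Otherwise we adapt Dudley's covering argument, using the parametrization of Minty (1962).

Choose affine coordinates $y\in\mathbb R^M$ on $\Lambda$ with $y_1=\lambda\cdot G$. For each $y$ in the slab choose an optimal policy. Its reward is an affine function of the weight, and the gradient $v(y)$ of this function is uniformly bounded. Put
$$E=\operatorname{diag}(\delta^{-1/2},1,\dots,1),\qquad Z(y)=Ey+E^{-1}v(y).$$
The loss at $y$ of the policy chosen for $y'$ is at most
$$(y-y')\cdot(v(y)-v(y'))\le\tfrac14|Z(y)-Z(y')|^2 .$$

The points $Z(y)$ lie in a box with one side $O(\sqrt\delta)$ and the other sides $O(1)$. Divide the box into cubes of diameter $\sqrt\epsilon$, and keep one policy for each cube containing some $Z(y)$. Altogether,
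$$\nu(\epsilon)=O\big(Q^n+\epsilon^{-(M-1)/2}+q^{n/2}\epsilon^{-M/2}\big).$$
Now take $n=\lceil M\ln(1/\epsilon)/(2\ln Q+\ln(1/q))\rceil$. ■

**Corollary 7.3.** *Fix $M$ and the discount factors. Let $\gamma^*(\ell)$ be the supremum of*
$$\limsup_{\epsilon\to0}\frac{\ln\nu(\epsilon)}{\ln(1/\epsilon)}$$
*over all models with at most $\ell$ pairs. There are positive constants $\kappa$ and $C$, depending only on $M$ and the discount factors, such that for large $\ell$*
$$\frac{\kappa}{\ln\ell}\le\frac M2-\gamma^*(\ell)\le\frac C{\ln\ell}.$$

**Proof.** Use Theorem 7.2, and Theorem 7.1 with the largest admissible $L$. ■
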